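\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{propo}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\y}{\mathcal{O}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rvec}{rvec}

\title{\large\textbf{A short proof of the exact copositive formulation for the Discrete Ordered Median Problem}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of Puerto's theorem that the Discrete Ordered Median Problem (DOMP) has an exact linear formulation over the cone of completely positive matrices. The bilinear sorting constraints, which are the main obstacle in the original proof, turn out to be redundant. The theorem then follows by summing one nonnegative quadratic form over the factors of a feasible matrix. Neither a representation theorem nor boundedness of the feasible region is needed. We also show that the constraints linking allocation to location in the original model require a correction in order to describe DOMP. The proof covers the model both with and without that correction.
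\end{abstract}

\section{Introduction}

In the discrete ordered median problem (DOMP) one opens $p$ facilities, sorts the resulting service costs, and minimizes a weighted sum in which the weight of a cost depends on its rank. Suitable weights give the $p$-median and the $p$-center problems, so DOMP is NP-hard. \citet{Nickel2001} introduced the problem and modeled it as a binary program with quadratic objective and quadratic constraints. Linear models and further background can be found in \citet{Nickel2005} and \citet{Boland2006}.

A symmetric matrix is \emph{completely positive} if it is a finite sum of matrices $yy^T$ with $y\ge 0$. We denote the cone of these matrices by $\mathcal{C}^*$. \citet{Burer09} showed that, under a mild assumption, mixed-binary quadratic programs with linear constraints can be written as linear programs over $\mathcal{C}^*$. \citet[Theorem 3.1]{Puerto2018} obtained a formulation of this kind for DOMP, whose constraints are not all linear. That proof, the only one we know, has four stages.
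\begin{enumerate}
\item Each of seven blocks of variables is bounded, so that the recession cone is trivial.
\item Burer's representation is invoked to write a feasible matrix as an average of lifted solutions of the linear constraints.
\item An averaging argument shows that these solutions have binary ordering and allocation variables.
\item A bilinear inequality is derived from products of constraints, and a second averaging argument transfers the sorting equations from the matrix to each solution.
\end{enumerate}
Arguments in which each constraint acquires a sign once the earlier ones are imposed are studied in general by \citet{KKT2019}.

Our aim is to prove the theorem directly from the definition of $\mathcal{C}^*$. Stage 4 is unnecessary, because the sorting equations hold at every binary solution of the linear constraints. Stages 2 and 3 are replaced by one identity, in which a sum of squares and of products of nonnegative numbers equals zero. Stage 1 is unnecessary as well, because recession directions do not affect the objective.

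The tools are not new. Reducing linear and binary constraints to one quadratic equation in nonnegative variables is the method of \citet{AKK2014}; see also \citet{Lieder2015}. The vanishing of products within a row of an assignment matrix is familiar from the quadratic assignment problem \citep{Zhao1998,PovhRendl2009}. Normalizing the factors by their first coordinate comes from \citet{Burer09}. Finally, as we recall it, the constraints behind Lemma \ref{le:sort} already serve to linearize DOMP in \citet{Boland2006}, and we claim no novelty for that lemma. Our contribution is to observe that these facts remove the difficulty from Puerto's theorem.

Section \ref{s:def} recalls the problem and its quadratic model. Section \ref{s:cp} states the conic formulation, corrects its linking constraints and proves the theorem. The proof of exactness consists of Lemma \ref{le:sort} and the proof of Theorem \ref{th:main}. Section \ref{s:remarks} closes with some remarks. All references to \citet{Puerto2018} are to the arXiv text of August 2018.

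\section{Definition and formulation of DOMP}\label{s:def}

\subsection{The problem}

There are $n$ sites, each of them a client and a candidate facility, and an integer $1\le p<n$. Unless stated otherwise, the indices $j,k,\ell$ range over $\{1,\dots,n\}$. Serving client $j$ from site $\ell$ costs $c_{j\ell}\ge0$, with $c_{jj}=0$. For a set $\X$ of $p$ sites put $c_j(\X)=\min_{\ell\in\X}c_{j\ell}$, and let $c_{(1)}(\X)\le\dots\le c_{(n)}(\X)$ be these numbers in sorted order. Given $\lambda\in\mathbb{R}^n_+$, DOMP is the problem
\[
\min_{|\X|=p}\ \sum_k\lambda_k\,c_{(k)}(\X).
\]

\subsection{A binary quadratic programming formulation}\label{ss:miqp}

Let $P_{jk}=1$ mean that client $j$ has rank $k$, let $X_{j\ell}=1$ mean that client $j$ is served from site $\ell$, and let $\y_\ell$ be the location variable of site $\ell$. The cost of client $j$ is then $r_j(X)=\sum_\ell c_{j\ell}X_{j\ell}$. Following \citet{Puerto2018}, we allow arbitrary interaction matrices $D,H\in\mathbb{R}^{n^2\times n^2}$ and use the objective
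\[
f(P,X)=\sum_k\lambda_k\sum_jP_{jk}\,r_j(X)+\tfrac12\rvec(P)^TD\rvec(P)+\tfrac12\rvec(X)^TH\rvec(X),
\]
where $\rvec$ lists the entries of a matrix row by row. Nickel's model with this objective is
\begin{align}
\min\quad & f(P,X) \tag{MIQP-DOMP}\label{MIQP}\\
\text{s.t.}\quad & \sum_jP_{jk}=1\quad\forall k,\qquad \sum_kP_{jk}=1\quad\forall j,\qquad \sum_\ell X_{j\ell}=1\quad\forall j, \label{assign}\\
& \sum_\ell\y_\ell=p, \label{card}\\
& X_{j\ell}\le\y_\ell\quad\forall j,\ell, \label{open}\\
& \sum_jP_{jk}\,r_j(X)\le\sum_jP_{j,k+1}\,r_j(X)\quad\forall k<n, \label{order}\\
& P,X\text{ binary},\quad \y\ge0. \nonumber
\end{align}
Every site used by $X$ has $\y_\ell\ge1$, so at most $p$ sites are used. We may therefore replace $\y$ by the incidence vector of a $p$-set $\X$ containing them, and the optimal value does not depend on whether $\y$ is declared binary. Moreover $r_j(X)\ge c_j(\X)$, with equality when each client uses a cheapest site of $\X$. The $k$-th smallest entry of a vector is nondecreasing in each entry and $\lambda\ge0$. Hence for $D=H=0$ this model is a formulation of DOMP.

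\section{The completely positive reformulation of DOMP}\label{s:cp}

We first recall the intermediate model that is to be lifted. It has a variable $W_k$ for the cost of rank $k$, and slack variables $\xi,\eta,\zeta$. Collect all variables in a column vector $\phi=(P,X,\y,W,\xi,\eta,\zeta)$, write $f(\phi)=f(P,X)$, and put $M_j=\sum_\ell c_{j\ell}$. Let $A\phi=b$ be the system formed by \eqref{assign}, \eqref{card}, the equations
\begin{align}
W_k-r_j(X)+M_j(1-P_{jk})-\eta_{jk}&=0\quad\forall j,k, \label{bigM}\\
\sum_kW_k-\sum_jr_j(X)&=0, \label{total}\\
W_k-W_{k+1}+\xi_k&=0\quad\forall k<n, \label{mono}
\end{align}
and a \emph{linking system}, that is, finitely many further linear equations taking the place of \eqref{open}. The intermediate model is
\begin{align}
\min\quad & f(\phi) \tag{MIQP1-DOMP}\label{MIQP1}\\
\text{s.t.}\quad & A\phi=b,\quad \phi\ge0,\quad P,X\text{ binary}, \nonumber\\
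& W_k=\sum_jP_{jk}\,r_j(X)\quad\forall k. \label{sort}
\end{align}
We denote its feasible set by $\F$. On $\F$ the first term of $f$ equals $\sum_k\lambda_kW_k$. Puerto writes it in that form, and also lists the equations $\sum_{j,k}(P_{jk}-P_{jk}^2)=0$ and $\sum_{j,\ell}(X_{j\ell}-X_{j\ell}^2)=0$, which hold at every binary point. His linking system is
\begin{equation}\label{agg}
\sum_jX_{j\ell}-(n-p+1)\y_\ell+\zeta_\ell=0\quad\forall\ell.
\end{equation}
We leave the choice of linking system free, for the following reason.

\begin{remark}\label{re:gap}
In \citet{Puerto2018}, \ref{MIQP1} uses \eqref{agg} with $\y$ merely nonnegative. It then has the feasible point
\[
P=X=I,\quad \y_\ell=\frac pn,\quad W=0,\quad \xi=0,\quad \eta_{jk}=M_j(1-P_{jk}),\quad \zeta_\ell=\frac{(p-1)(n-p)}{n}.
\]
For $D=H=0$ this point has cost zero. But DOMP has positive value whenever $\lambda_n$ and the off-diagonal costs are positive. So \eqref{agg} alone does not model DOMP.
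\end{remark}

Either of two changes restores the connection with DOMP. The second keeps Puerto's variables unchanged.

\begin{propo}\label{pr:link}
Problems \ref{MIQP1} and \ref{MIQP} have the same optimal value, and every optimal solution of the former restricts to an optimal solution of the latter, in each of these cases:
\begin{enumerate}
\item[(a)] the linking system is $X_{j\ell}-\y_\ell+\zeta_{j\ell}=0$ for all $j,\ell$, and $D,H$ are arbitrary;
\item[(b)] the linking system is \eqref{agg} together with $\y_\ell=X_{\ell\ell}$ for all $\ell$, and $D=H=0$.
\end{enumerate}
\end{propo}

\begin{proof}
Take binary $P,X$ satisfying \eqref{assign} and define $W\ge0$ by \eqref{sort}. Summing over $k$ gives \eqref{total}. The slack $\eta_{jk}$ defined by \eqref{bigM} is $0$ if $P_{jk}=1$, and is $W_k+M_j-r_j(X)\ge0$ otherwise. Also, \eqref{mono} with $\xi\ge0$ is the same as \eqref{order}. So only the linking system has to be compared with \eqref{open}, and in case (a) the two agree.

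In case (b) the vector $\y$ is binary, so \eqref{agg} implies \eqref{open}. Conversely, take an optimal set $\X$ and assign each client to a cheapest site of $\X$, letting the sites of $\X$ serve themselves. Then $\y_\ell=X_{\ell\ell}$ and no site serves more than $n-p+1$ clients, so this optimal solution satisfies the linking system.
\end{proof}

The next lemma shows that the bilinear constraints \eqref{sort} are redundant.

\begin{lemma}\label{le:sort}
If $\phi\ge0$, $A\phi=b$ and $P,X$ are binary, then $\phi\in\F$.
\end{lemma}

\begin{proof}
By \eqref{assign} there is a permutation $\pi$ with $P_{\pi(k),k}=1$ for all $k$. Then \eqref{bigM} gives $W_k\ge r_{\pi(k)}(X)$. By \eqref{total} both sides have the same sum over $k$. So equality holds for every $k$, and this is \eqref{sort}.
\end{proof}

Now let $\Phi$ be a symmetric matrix variable standing for $\phi\phi^T$. Let $Q$, $U$ and $V=(v_{jkj'\ell})$ be its blocks standing for the products $P_{jk}P_{j'k'}$, $X_{j\ell}X_{j'\ell'}$ and $P_{jk}X_{j'\ell}$, respectively. The linear function
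\[
\hat f(\Phi)=\sum_k\lambda_k\sum_{j,\ell}c_{j\ell}\,v_{jkj\ell}+\tfrac12\langle D,Q\rangle+\tfrac12\langle H,U\rangle
\]
satisfies $\hat f(zz^T)=f(z)$ for every vector $z$. Puerto's conic formulation is\footnote{In the display preceding Theorem 3.1 of \citet{Puerto2018}, one factor $1/2$ is misplaced and $A$ is interchanged with $A^T$. We use the expressions that appear in the proof of that theorem.}
\begin{align}
\min\quad & \hat f(\Phi) \tag{CP-DOMP-0}\label{CP0}\\
\text{s.t.}\quad & A\phi=b,\qquad \diag(A\Phi A^T)=b\circ b, \label{cp:lin}\\
& \tr Q=\sum_{j,k}P_{jk},\qquad \tr U=\sum_{j,\ell}X_{j\ell}, \label{cp:trace}\\
& W_k=\sum_{j,\ell}c_{j\ell}\,v_{jkj\ell}\quad\forall k, \label{cp:sort}\\
& \begin{pmatrix}1&\phi^T\\ \phi&\Phi\end{pmatrix}\in\mathcal{C}^*. \label{cp:cone}
\end{align}
Here $\circ$ is the entrywise product, and \eqref{cp:cone} includes $\phi\ge0$.

\begin{thm}\label{th:main}
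Take the linking system \eqref{agg}, or any other for which $\F\neq\emptyset$. Then:
\begin{enumerate}
\item[(i)] \ref{CP0} and \ref{MIQP1} have the same optimal value, and both attain it;
\item[(ii)] for every optimal solution $(\phi^*,\Phi^*)$ of \ref{CP0}, the vector $\phi^*$ is a convex combination of optimal solutions of \ref{MIQP1}.
\end{enumerate}
In particular, in the cases of Proposition \ref{pr:link}, the continuous convex conic problem \ref{CP0} is an exact formulation of DOMP, with arbitrary interaction costs in case (a).
\end{thm}

\begin{proof}
The function $f$ takes finitely many values on $\F$, so it has a minimum $f^*$ there. For $\phi\in\F$ the pair $(\phi,\phi\phi^T)$ is feasible for \ref{CP0} and has value $f(\phi)$. Thus \ref{CP0} has a feasible point of value $f^*$.

Now let $(\phi,\Phi)$ be any feasible point of \ref{CP0}. By the definition of $\mathcal{C}^*$ there are finitely many numbers $t_s\ge0$ and vectors $z^s\ge0$ with
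\begin{equation}\label{factor}
\sum_st_s^2=1,\qquad \sum_st_sz^s=\phi,\qquad \sum_sz^s(z^s)^T=\Phi.
\end{equation}
Let $R$ run over the $2n$ rows of $P$ and $X$, viewed as sets of coordinates of $\phi$, and define
\[
g(t,z)=\|Az-tb\|^2+\sum_R\ \sum_{i,i'\in R,\ i\ne i'}z_iz_{i'}.
\]
Each equation $\sum_{i\in R}\phi_i=1$ belongs to $A\phi=b$. Hence \eqref{cp:lin} gives $\sum_{i,i'\in R}\Phi_{ii'}=1$, and \eqref{cp:trace} gives $\tr Q=\tr U=n$. Using \eqref{factor} and \eqref{cp:lin} we obtain
\begin{equation}\label{key}
\sum_sg(t_s,z^s)=\underbrace{\tr(A\Phi A^T)-2b^TA\phi+b^Tb}_{=\;b^Tb-2b^Tb+b^Tb}\;+\;\underbrace{\sum_R\sum_{i,i'\in R}\Phi_{ii'}-\tr Q-\tr U}_{=\;2n-n-n}\;=\;0.
\end{equation}
All the squares and products on the left are nonnegative, so all of them vanish. Therefore $Az^s=t_sb$, and on each row $R$ the vector $z^s$ has sum $t_s$ and at most one nonzero entry. In other words, every $P$- and $X$-coordinate of $z^s$ is $0$ or $t_s$.

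If $t_s=0$, then $t_sz^s=0$ and $f(z^s)=0$. If $t_s>0$, then $\phi^s=z^s/t_s$ belongs to $\F$ by Lemma \ref{le:sort}. So \eqref{factor} yields
\[
\sum_{t_s>0}t_s^2=1,\qquad \phi=\sum_{t_s>0}t_s^2\,\phi^s,\qquad \hat f(\Phi)=\sum_{t_s>0}t_s^2\,f(\phi^s)\ \ge\ f^*.
\]
This proves (i). If $(\phi,\Phi)$ is optimal, the last inequality is an equality, so $f(\phi^s)=f^*$ whenever $t_s>0$. This proves (ii). The final assertion follows from Proposition \ref{pr:link} and Section \ref{ss:miqp}.
\end{proof}

Puerto's Theorem 3.2 eliminates the vector $\phi$ by an argument of \citet{Burer09}. It can be read off from the same factors. Let $\alpha\ge0$ be the coefficient vector of the equation $\sum_jP_{j1}=1$. Let CP-DOMP be the problem obtained from \ref{CP0} by substituting $\Phi\alpha$ for $\phi$ in \eqref{cp:lin}--\eqref{cp:sort} and replacing \eqref{cp:cone} by $\Phi\in\mathcal{C}^*$.

\begin{thm}\label{th:hom}
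The map $\Phi\mapsto(\Phi\alpha,\Phi)$ is a bijection from the feasible set of CP-DOMP onto that of \ref{CP0}, and it preserves the objective. Hence, if $\Phi$ is optimal for CP-DOMP, then $\Phi\alpha$ is a convex combination of optimal solutions of \ref{MIQP1}.
\end{thm}

\begin{proof}
Let $(\phi,\Phi)$ be feasible for \ref{CP0}. From $Az^s=t_sb$ we get $\alpha^Tz^s=t_s$, so \eqref{factor} gives $\Phi\alpha=\phi$ and $\Phi\in\mathcal{C}^*$. Conversely, let $\Phi=\sum_sz^s(z^s)^T$, with $z^s\ge0$, be feasible for CP-DOMP, and put $t_s=\alpha^Tz^s\ge0$. Then $\sum_st_sz^s=\Phi\alpha$. Also $\sum_st_s^2=\alpha^T\Phi\alpha=1$, by one of the equations $A\Phi\alpha=b$. So \eqref{factor}, and with it \eqref{cp:cone}, holds for $\phi=\Phi\alpha$.
\end{proof}

\section{Concluding remarks}\label{s:remarks}

The decomposition in the proof of Theorem \ref{th:main} never uses the lifted sorting constraints \eqref{cp:sort}. In fact it implies them: factors with $t_s=0$ contribute to neither $W$ nor $V$, so \eqref{cp:sort} is the average, with weights $t_s^2$, of the equations \eqref{sort} for the points $\phi^s$. These $n$ constraints can thus be deleted without changing the feasible set of \ref{CP0}.

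The convex hull description found in the original proof also follows. Suppose the linking system is \eqref{agg} or one of those in Proposition \ref{pr:link}, and $\xi$ has only the $n-1$ entries that occur in \eqref{mono}. Then $z\ge0$ and $Az=0$ force $z=0$: the blocks $P,X,\y$ vanish by \eqref{assign} and \eqref{card}, then $W$ by \eqref{total}, and then each slack by its own equation. The factors with $t_s=0$ are therefore zero, and the feasible set of \ref{CP0} is $\operatorname{conv}\{(\phi,\phi\phi^T):\phi\in\F\}$.

Theorem \ref{th:main} itself does not need this fact. It holds whether or not one keeps the unused coordinate $\xi_n$ of \citet{Puerto2018}. Since the linking system is arbitrary, it also holds for every feasible variant of the model with linear side constraints, such as capacities, even if these involve additional unbounded nonnegative variables.

\end{document}
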